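# A Sharp Half-Bit Gap for the Constrained Secrecy Capacity of Finite-Input Intersymbol Interference Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nouri, Asvadi, Chen, and Vontobel bounded the secrecy capacity of a finite-input Gaussian intersymbol interference wiretap channel (ISI-WTC) from below by optimizing a Markov source at its input. We determine by how much this bound can be improved in the worst case, once it has been maximized over Markov sources of all orders. The answer is half a bit per real dimension. We first show that no code gains more than this on any ISI-WTC. We then construct time-invariant channels, with large PAM or QAM alphabets and long memory, on which the gain is arbitrarily close to this value. For BPSK, the worst-case gain lies between 0.2 and 0.34 bit: there is a channel whose secrecy capacity exceeds 0.5 bit although the Markov-source bound stays below 0.3 bit at every order.

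**Index Terms**—Intersymbol interference (ISI), wiretap channel, Markov source, channel prefixing, entropy power inequality, convolutional lattice.

## I. Introduction

### A. Motivation

In an ISI-WTC, Alice sends symbols from a finite alphabet, and Bob and Eve observe them through two linear filters in Gaussian noise. Nouri *et al.* [1] feed this channel with a Markov source and show that Bob's information rate minus Eve's is an achievable secure rate. They call its maximum over the sources of a given order the *constrained secrecy capacity*, and they give an algorithm for finding local maxima.

A better optimizer or a higher order can raise this rate only up to a limit, which we denote by $C_\infty$. Any further improvement is bounded by $C_{\mathrm s}-C_\infty$, where $C_{\mathrm s}$ is the secrecy capacity. This paper finds the supremum of that gap.

### B. Background, Related Works, and Contributions

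Two results suggest that the gap might be zero. Without an eavesdropper, Markov sources of growing order achieve the capacity of a finite-input ISI channel [2]. With an eavesdropper, but with a power constraint replacing the finite alphabet, the secrecy capacity is achieved without a prefix channel [3].

On the other hand, the prefix channel of Csiszár and Körner [4] can strictly increase the secure rate of a discrete memoryless channel [5], and artificial noise has been applied to finite-input ISI channels [6]. The follow-up [7] to [1] characterizes the secrecy capacity of ISI-WTCs and designs codes that target the constrained secrecy capacity. We know of no published result that quantifies the worst-case distance between the two.

Let $d=1$ for a real input alphabet and $d=2$ otherwise. Our contributions are the following.

- Every ISI-WTC satisfies $C_{\mathrm s}-C_\infty<d/2$ bit, with an explicit improvement that depends only on the alphabet size (Proposition 1).
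- The constant is optimal when the alphabet size and the channel memory are unrestricted. For PAM, it is approached already with $C_\infty\approx0.72$ bit and $C_{\mathrm s}\approx1.22$ bit (Proposition 2).
- For BPSK, the gap can exceed $0.2$ bit, even when Eve's channel is free of ISI (Proposition 3).

The proofs borrow several ideas. The quantity $I(X;Y|Z)$ is the classical secret-key bound [8]. Our construction of Bob's channel adapts the martingale approximation of Fourier sums from [9], [10]; narrow bands of very high gain were used for another purpose in [11]. Eve's filter generates a convolutional lattice in the sense of [12]. We select it by Minkowski–Hlawka-type averaging [13], with the randomness placed in the logarithm of the transfer function. Our bound on Eve's information is of the same type as the entropy power inequality and its binary analogue [14].

### C. Paper Organization

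Section II sets up the model, and Section III proves the upper bound. Section IV constructs Bob's and Eve's channels, which Section V combines. Section VI concludes. Three proofs are deferred to the appendices.

### D. Notation

Logarithms are natural, and rates are in nats per channel use unless bits are indicated. Boldface letters denote vectors and matrices. We write $H$ for entropy, $h$ for differential entropy, and $h_2$ for the binary entropy function. "I.u.d." means independent and uniformly distributed.

## II. Preliminaries

### A. Channel Model

**Definition 1.** An ISI-WTC consists of a finite alphabet $\mathcal X\subset\mathbb C$ and polynomials $g^{\mathrm B}(D)$, $g^{\mathrm E}(D)$ of degree at most $m$. Bob and Eve observe
$$
Y_t=\sum_{\ell=0}^m g^{\mathrm B}_\ell X_{t-\ell}+N^{\mathrm B}_t,\qquad 
Z_t=\sum_{\ell=0}^m g^{\mathrm E}_\ell X_{t-\ell}+N^{\mathrm E}_t .
$$
The two noises are white Gaussian with unit variance per real dimension, independent of each other and of the input. □

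This is the model of [1] with the noise variances absorbed into the taps. When the alphabet and the taps are real, we discard the imaginary parts of the outputs.

For a block of length $n$ with a known initial state, we may write $\mathbf Y=\mathbf G^{\mathrm B}_n\mathbf X+\mathbf N^{\mathrm B}$ and $\mathbf Z=\mathbf G^{\mathrm E}_n\mathbf X+\mathbf N^{\mathrm E}$. Here $\mathbf G_n$ denotes the $n\times n$ lower triangular Toeplitz matrix of $g$. Conditioning on $k$ input symbols changes a mutual information by at most $k\log|\mathcal X|$. Hence the conventions at the two ends of a block do not affect any rate.

### B. Secure Rate

As in [1], the secrecy capacity $C_{\mathrm s}$ is the supremum of the rates at which a stochastic encoder can send a uniform message $M$ such that Bob's error probability and the variational distance between $p_{M,\mathbf Z}$ and $p_Mp_{\mathbf Z}$ both vanish.

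We use two known facts about this criterion [4], [15]. First, it implies $I(M;\mathbf Z)=o(n)$. Second, on a memoryless wiretap channel with finite input alphabet, $I(U;Y)-I(U;Z)$ is achievable for every Markov chain $U-X-(Y,Z)$. (A continuous $U$ can be quantized.)

Appending $m$ fixed symbols to each block makes an ISI-WTC memoryless across blocks and gives Eve at most $m\log|\mathcal X|$ additional nats per block. Therefore, for every $n$ and every chain $U-\mathbf X-(\mathbf Y,\mathbf Z)$,
$$
C_{\mathrm s}\ge \frac{I(U;\mathbf Y)-I(U;\mathbf Z)-m\log|\mathcal X|}{n+m}.\tag{1}
$$

For a stationary input, let $\bar I^{\mathrm B}$ and $\bar I^{\mathrm E}$ be the limits of $\frac1nI(\mathbf X;\mathbf Y)$ and $\frac1nI(\mathbf X;\mathbf Z)$. The secure rate that [1] assigns to a Markov source $\mathbf Q$ is $R_{\mathrm s}(\mathbf Q)=(\bar I^{\mathrm B}-\bar I^{\mathrm E})^+$.

**Definition 2.** Let $C_\infty$ be the supremum of $R_{\mathrm s}(\mathbf Q)$ over stationary Markov sources of all finite orders. Moreover, let
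$$
\Delta_n\triangleq\max_{p_{\mathbf X}}\bigl(I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)\bigr),\qquad 
C_{\mathrm B}\triangleq\limsup_{n\to\infty}\frac1n\max_{p_{\mathbf X}}I(\mathbf X;\mathbf Y),
$$
where the maxima are over all distributions on $\mathcal X^n$. □

**Lemma 1.** $C_\infty=\lim_{n\to\infty}\Delta_n/n$.

*Proof:* See Appendix A. ∎

## III. Upper Bound on the Gap

**Proposition 1.** Every ISI-WTC satisfies
$$
0\le C_{\mathrm s}-C_\infty\le\frac d2\log\frac{2}{1+|\mathcal X|^{-2/d}}<\frac d2\log 2 .
$$

*Proof:* The first inequality follows from Lemma 1 and (1) with $U=\mathbf X$.

For the second, consider a sequence of reliable and secure codes of rate $R$. Fano's inequality and $I(M;\mathbf Z)=o(n)$ give
$$
nR\le I(M;\mathbf Y)-I(M;\mathbf Z)+o(n)\le I(\mathbf X;\mathbf Y|\mathbf Z)+o(n).
$$
Let $\mathbf Z'$ be a second output of Eve's channel, with the same input and fresh noise. Given $\mathbf Z=\mathbf z$, the pair $(\mathbf Y,\mathbf Z')$ is the output of the original ISI-WTC under the input distribution $p_{\mathbf X|\mathbf Z=\mathbf z}$. By the definition of $\Delta_n$,
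$$
I(\mathbf X;\mathbf Y|\mathbf Z)\le\Delta_n+I(\mathbf X;\mathbf Z'|\mathbf Z)=\Delta_n+J_2-J_1,
$$
where $J_1\triangleq I(\mathbf X;\mathbf Z)$ and $J_2\triangleq I(\mathbf X;\mathbf Z,\mathbf Z')$.

Eve's noiseless output lies in a real subspace of dimension $dn$, onto which we project. The average $(\mathbf Z+\mathbf Z')/2$ is a sufficient statistic for $\mathbf X$ and has noise variance $1/2$. Adding to it the independent noise $(\mathbf Z-\mathbf Z')/2$ gives $\mathbf Z$. The entropy power inequality therefore yields
$$
2e^{2J_1/(dn)}\ge e^{2J_2/(dn)}+1 .
$$
Since $J_2\le n\log|\mathcal X|$, it follows that
$$
J_2-J_1\le\frac{dn}2\log\frac2{1+e^{-2J_2/(dn)}}\le\frac{dn}2\log\frac2{1+|\mathcal X|^{-2/d}} .
$$
Dividing by $n$ and applying Lemma 1 completes the proof. ∎

## IV. Channel Construction

In this section, the alphabet and all taps are real, and $\mathcal X=-\mathcal X$. Under i.u.d. input, Eve's equivocation rate is
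$$
b_0\triangleq\lim_{n\to\infty}\frac1nH(\mathbf X|\mathbf Z).
$$

We make Bob's channel behave like a hash of rate $b_0$ that is nearly independent of Eve's observation. Alice can then place her message in the hash value and choose the input sequence at random subject to it. This achieves a secure rate close to $b_0$. In contrast, $R_{\mathrm s}(\mathbf Q)$ subtracts everything Eve learns about the input sequence. We choose Eve's channel so that this amount is large for every input of sufficient entropy.

### A. Bob's Channel

Let $\{X_t\}_{t\in\mathbb Z}$ be i.u.d. The *output* of a real polynomial $f(D)$ is the two-sided process $f*X+N$, where each output has its own unit-variance white Gaussian noise. For a finite or countable family $W$ of outputs and for $A>0$, define the equivocation and the cost
$$
\mathsf e(W)\triangleq H(X_0\mid \mathbf X_{-\infty}^{-1},W),\qquad 
c_A(f)\triangleq\frac1{4\pi}\int_{-\pi}^{\pi}\log\bigl(1+A|f(e^{i\omega})|^2\bigr)\,d\omega .
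$$
For a finite family, the chain rule and martingale convergence give
$$
\mathsf e(W)=\lim_{n\to\infty}\frac1nH(\mathbf X_1^n|\mathbf W_1^n).\tag{2}
$$
In particular, $\mathsf e(Z)=b_0$. The next lemma says that a positive equivocation can always be reduced at nearly unit cost.

**Lemma 2.** Let $A>0$ and $0<\lambda<1$. If $\mathsf e(W)>0$, then there is a real polynomial $f\ne0$ whose output $W'$ satisfies
$$
\mathsf e(W)-\mathsf e(W,W')\ge\lambda\,c_A(f).
$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Fix $\mathcal X$ and $g^{\mathrm E}$ with $b_0>0$. For every $\varepsilon>0$, there is a real polynomial $g^{\mathrm B}$ such that
$$
C_{\mathrm B}\le b_0+\varepsilon\qquad\text{and}\qquad C_{\mathrm s}\ge b_0-\varepsilon .
$$

*Proof:* Put $\delta=\varepsilon/4$, $A=\max_{x\in\mathcal X}x^2/\delta$, and $\lambda=b_0/(b_0+\delta)$.

*Choice of the filter.* Call a countable family of nonzero polynomials, with repetitions allowed, *admissible* if its outputs $W$ satisfy
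$$
b_0-\mathsf e(Z,W)\ge\lambda\sum_f c_A(f).
$$
The empty family is admissible. Consider the union of a chain of admissible families. Each finite subfamily of the union lies in a member of the chain, so its total cost is at most $b_0/\lambda$. Because all costs are positive, the union is countable. It is also admissible, since additional outputs cannot increase $\mathsf e$.

By Zorn's lemma, there is a maximal admissible family, and Lemma 2 forces $\mathsf e(Z,W)=0$ for it. By martingale convergence, some finite subfamily $f_1,\dots,f_r$, together with $Z$, leaves an equivocation of at most $\delta$.

The Fejér–Riesz theorem [16] provides a real polynomial $g^{\mathrm B}$ with $|g^{\mathrm B}|^2=\sum_j|f_j|^2$ on the unit circle. Its full convolution matrix has the same Gram matrix as the stacked convolution matrices of the $f_j$. The two Gaussian observations are therefore statistically equivalent. By (2), the i.u.d. input satisfies
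$$
I(\mathbf X;\mathbf Y|\mathbf Z)\ge n(b_0-\delta)-o(n).\tag{3}
$$
Moreover, $c_A(g^{\mathrm B})\le\sum_jc_A(f_j)\le b_0+\delta$.

*Bob's capacity.* Let $\mathbf Y'$ be a second output of Bob's channel with fresh noise. Write $\mathbf G=\mathbf G_n^{\mathrm B}$ and $\boldsymbol\Sigma=\mathbf I+A\mathbf G\mathbf G^{\mathsf T}$. For every input distribution,
$$
I(\mathbf X;\mathbf Y,\mathbf Y')\le \mathbb E\,D_{\mathrm{KL}}\bigl(\mathcal N(\sqrt2\,\mathbf G\mathbf X,\mathbf I)\,\big\|\,\mathcal N(\mathbf 0,\boldsymbol\Sigma)\bigr)\le\frac12\log\det\boldsymbol\Sigma+\frac{\mathbb E\|\mathbf X\|^2}{A},
$$
where we used $\boldsymbol\Sigma^{-1}\preceq\mathbf I$ and $\mathbf G^{\mathsf T}\boldsymbol\Sigma^{-1}\mathbf G\preceq\mathbf I/A$. The matrix $\mathbf G^{\mathsf T}\mathbf G$ is dominated by the Toeplitz matrix with symbol $|g^{\mathrm B}|^2$. Szegő's limit theorem [16] thus gives $\frac12\log\det\boldsymbol\Sigma\le nc_A(g^{\mathrm B})+o(n)$. Hence, uniformly in the input distribution,
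$$
I(\mathbf X;\mathbf Y,\mathbf Y')\le n(b_0+2\delta)+o(n).\tag{4}
$$
This proves the bound on $C_{\mathrm B}$.

*Secrecy capacity.* Take $\mathbf X$ i.u.d. and $U=\mathbf Y'$. Since $\mathbf Y$, $\mathbf Y'$, and $\mathbf Z$ are independent given $\mathbf X$,
$$
\begin{aligned}
I(U;\mathbf Y)-I(U;\mathbf Z)&=I(\mathbf X;\mathbf Y'|\mathbf Z)-I(\mathbf X;\mathbf Y'|\mathbf Y)\\
&=I(\mathbf X;\mathbf Y|\mathbf Z)+I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Y,\mathbf Y')\\
&\ge2I(\mathbf X;\mathbf Y|\mathbf Z)-I(\mathbf X;\mathbf Y,\mathbf Y').
\end{aligned}
$$
Now (1), (3), and (4) give $C_{\mathrm s}\ge b_0-4\delta$. ∎

### B. Eve's Channel

For an arbitrary distribution on $\mathcal X^n$ and $0\le\tau\le1$, let $\mathbf Z_\tau\triangleq\sqrt\tau\,\mathbf G_n^{\mathrm E}\mathbf X+\mathbf N$ and
$$
H_\tau\triangleq\frac1nH(\mathbf X|\mathbf Z_\tau),\qquad 
\operatorname{mmse}(\tau)\triangleq\frac1n\mathbb E\bigl\|\mathbf G_n^{\mathrm E}\bigl(\mathbf X-\mathbb E[\mathbf X|\mathbf Z_\tau]\bigr)\bigr\|^2 .
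$$
The I-MMSE identity [17] states that $\frac{d}{d\tau}H_\tau=-\frac12\operatorname{mmse}(\tau)$.

**Lemma 4.** Let $0<a<b$ and $\varepsilon>0$. Let $\psi:[a,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\int_a^b du/\psi(u)\le1$. Suppose that, for infinitely many $n$, all input distributions, and all $\tau\in[0,1]$,
$$
H_\tau\ge a\quad\Longrightarrow\quad\operatorname{mmse}(\tau)\ge2\psi(H_\tau).
$$
If $C_{\mathrm B}\le b+\varepsilon$, then $C_\infty\le a+\varepsilon$.

*Proof:* Take such an $n$ and a distribution attaining $\Delta_n$. If $H_1\le a$, then
$$
\Delta_n\le H(\mathbf X)-I(\mathbf X;\mathbf Z)=nH_1\le na .
$$
Otherwise $H_\tau>a$ throughout $[0,1]$. Integrating $-\frac{d}{d\tau}H_\tau\ge\psi(H_\tau)$ gives
$$
\int_{H_1}^{H_0}\frac{du}{\psi(u)}\ge1\ge\int_a^b\frac{du}{\psi(u)} .
$$
Since $1/\psi$ is nonincreasing and $H_1>a$, this implies $H_0-H_1\ge b-a$. Thus $I(\mathbf X;\mathbf Z)\ge n(b-a)$, and so $\Delta_n\le n(a+\varepsilon)+o(n)$. The claim follows from Lemma 1. ∎

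For large alphabets, we verify the hypothesis of Lemma 4 with a filter that does not map too many integer sequences close to any one point.

**Lemma 5.** Let $0<\gamma\le\sqrt\pi$ and $\delta>0$. There are an integer $L\ge1$ and a real polynomial $g$, with $g(0)=\gamma$ and no zeros in the closed unit disk, such that
$$
\sum_{\mathbf x\in\mathbb Z^n}e^{-s\|\mathbf G_n\mathbf x-\mathbf v\|^2/2}\le e^{n\delta}\left(\frac{2\pi}{s\gamma^2}\right)^{n/2}\tag{5}
$$
for all multiples $n$ of $L$, all $\mathbf v\in\mathbb R^n$, and all $0<s\le2$.

*Proof:* See Appendix C. ∎

## V. Wiretapping Scenarios With a Large Gap

### A. PAM and QAM Inputs

**Proposition 2.** Let $a\ge1/2$ and $\varepsilon>0$. There is an ISI-WTC with real taps and an integer alphabet $\mathcal X=\{-q,\dots,q\}$ such that
$$
|C_\infty-a|\le\varepsilon\qquad\text{and}\qquad\bigl|C_{\mathrm s}-a-\tfrac12\log2\bigr|\le\varepsilon .
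$$
With the same taps and the alphabet $\mathcal X+i\mathcal X$, the gap is at least $\log2-4\varepsilon$. Consequently, for both $d=1$ and $d=2$, the supremum over all finite alphabets and all pairs of filters is
$$
\sup\,(C_{\mathrm s}-C_\infty)=\frac d2\log2 .
$$

*Proof:* Put $b=a+\frac12\log2$, $\delta=\varepsilon/2$, and $\gamma=\sqrt{2\pi e}\,e^{-b}$. The assumption $a\ge1/2$ is equivalent to $\gamma\le\sqrt\pi$. Let $g^{\mathrm E}$ and $L$ be given by Lemma 5, and let $n$ be a multiple of $L$. Note that $g^{\mathrm E}$ does not depend on $q$.

*Arbitrary inputs.* Compare the posterior of $\mathbf X$ given $\mathbf Z_\tau$ with the distribution on $\mathbb Z^n$ that is proportional to the summand in (5), taking $\mathbf v=\mathbf G_n^{\mathrm E}\mathbb E[\mathbf X|\mathbf Z_\tau]$. Nonnegativity of relative entropy gives
$$
H_\tau\le\frac s2\operatorname{mmse}(\tau)+b+\delta-\frac12-\frac12\log s,\qquad0<s\le2.\tag{6}
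$$
If $H_\tau\ge a+\delta$, we may choose $s=e^{2(b+\delta-H_\tau)}$. Then (6) becomes $\operatorname{mmse}(\tau)\ge2\psi(H_\tau)$, where
$$
\psi(u)=\tfrac12e^{2(u-b-\delta)},\qquad\int_{a+\delta}^{b+\delta}\frac{du}{\psi(u)}=e^{2(b-a)}-1=1 .
$$
So Eve's channel satisfies the hypothesis of Lemma 4 for the pair $(a+\delta,b+\delta)$.

*The i.u.d. input.* Since $\operatorname{mmse}(1)\le1$, inequality (6) with $s=\tau=1$ gives $b_0\le b+\delta$.

For a lower bound, write $(\mathbf G_n^{\mathrm E})^{-1}\mathbf Z=\mathbf X+\tilde{\mathbf N}$. Then
$$
h(\tilde{\mathbf N})=\tfrac n2\log(2\pi e)-n\log\gamma=nb .
$$
Each $\tilde N_t$ has variance at most $\kappa^2$, the sum of the squared Taylor coefficients of $1/g^{\mathrm E}$. This sum is finite because $g^{\mathrm E}$ has no zeros in the closed unit disk. Comparison with the density $e^{-\operatorname{dist}(u,[-q,q])/\sqrt q}/(2q+2\sqrt q)$ gives
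$$
h(X_t+\tilde N_t)\le\log(2q+2\sqrt q)+\kappa/\sqrt q .
$$
Using $H(\mathbf X|\mathbf Z)=n\log(2q+1)-h(\mathbf X+\tilde{\mathbf N})+nb$ and subadditivity of $h$, we obtain
$$
b_0\ge b-\log\frac{2q+2\sqrt q}{2q+1}-\frac\kappa{\sqrt q}.
$$
Fix $q$ so large that $b_0>\max\{0,b-\delta\}$.

*Bob's channel.* Lemma 3 now provides $g^{\mathrm B}$ with $C_{\mathrm B}\le b+2\delta$ and $C_{\mathrm s}\ge b-2\delta$. Lemma 4 gives $C_\infty\le a+2\delta$. The opposite bounds $C_\infty\ge a-2\delta$ and $C_{\mathrm s}\le b+2\delta$ follow from Proposition 1.

*The QAM alphabet.* The real and imaginary parts, indexed by $1$ and $2$, are two parallel copies of this channel. Separate coding achieves twice its secrecy capacity. For any joint input $\mathbf X$, the chain rule gives
$$
\begin{aligned}
I(\mathbf X;\mathbf Y_1,\mathbf Y_2)-I(\mathbf X;\mathbf Z_1,\mathbf Z_2)={}&\bigl[I(\mathbf X_1;\mathbf Y_1|\mathbf Y_2)-I(\mathbf X_1;\mathbf Z_1|\mathbf Y_2)\bigr]\\
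&+\bigl[I(\mathbf X_2;\mathbf Y_2|\mathbf Z_1)-I(\mathbf X_2;\mathbf Z_2|\mathbf Z_1)\bigr].
\end{aligned}
$$
Each bracket is at most the $\Delta_n$ of the real channel. So $C_\infty$ at most doubles, and the gap at least doubles. ∎

### B. BPSK Input

**Proposition 3.** There is an ISI-WTC with $\mathcal X=\{-1,+1\}$, real taps, and constant $g^{\mathrm E}$ such that
$$
C_\infty<0.3\text{ bit}\qquad\text{and}\qquad C_{\mathrm s}>0.5\text{ bit}.
$$
On the other hand, every ISI-WTC with this alphabet has $C_{\mathrm s}-C_\infty\le\frac12\log_2\frac85<0.34$ bit.

*Proof:* The upper bound is a case of Proposition 1. For the construction, put
$$
a=h_2(0.053)\approx0.2990\text{ bit},\qquad b=h_2(0.111)\approx0.5029\text{ bit},
$$
and let $g^{\mathrm E}=\gamma$ be constant. At $\gamma=1$, Eve's i.u.d. information rate is strictly below the Gaussian capacity $\frac12\log2$, so $b_0>\frac12\log2$. As $\gamma$ grows, $b_0$ decreases continuously to zero. We can therefore fix $\gamma\ge1$ with $\frac12\log2<b_0\le b$.

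Define $\phi$ on $[0,1]$ by $\phi(4p(1-p))=h_2(p)$. It expresses the entropy of a $\pm1$ variable through its variance. The expansion
$$
\phi(v)=\log2-\sum_{k\ge1}\frac{(1-v)^k}{2k(2k-1)}
$$
shows that $\phi$ is increasing and concave. By subadditivity of entropy and Jensen's inequality, every input satisfies
$$
H_\tau\le\frac1n\sum_{t=1}^n\mathbb E\,\phi\bigl(\operatorname{Var}(X_t|\mathbf Z_\tau)\bigr)\le\phi\bigl(\operatorname{mmse}(\tau)/\gamma^2\bigr).
$$
Thus $\operatorname{mmse}(\tau)\ge2\psi(H_\tau)$ with $\psi=\phi^{-1}/2$, extended as a constant beyond $\log2$. The substitution $u=h_2(p)$ gives
$$
\int_a^b\frac{du}{\psi(u)}=\int_{0.053}^{0.111}\frac{\log\frac{1-p}p}{2p(1-p)}\,dp=\frac14\left(\log^2\frac{947}{53}-\log^2\frac{889}{111}\right)<0.996 .
$$
Lemmas 3 and 4 yield a channel with $C_{\mathrm s}\ge b_0-\varepsilon$ and $C_\infty\le a+\varepsilon$. A sufficiently small $\varepsilon$ proves the claim. ∎

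### C. Discussion

Propositions 2 and 3 show that the asymptotic optimality of Markov sources [2] does not extend to the secure rate of [1]. The loss comes from the absence of a prefix channel. Indeed, by Lemma 1, allowing non-Markov inputs in $I(\mathbf X;\mathbf Y)-I(\mathbf X;\mathbf Z)$ recovers none of it.

Proposition 1 concerns the global optimum over all orders, so it does not certify a local maximum found at a fixed order. It also shows that growing alphabets are necessary for approaching the full half bit.

Our constructions give no bound on the memory or the gain of Bob's filter. They do not determine the gap for the short channels simulated in [1].

## VI. Conclusion

The Markov-source bound of [1], taken over all orders, is within half a bit per real dimension of the secrecy capacity of every finite-input ISI-WTC. No smaller constant holds for all alphabets and filters. Two questions remain open: the exact worst-case gap for BPSK, and whether real channels can approach the full half bit when $C_\infty$ is close to zero.

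## Appendix A: Proof of Lemma 1

The inequality $C_\infty\le\liminf_n\Delta_n/n$ is immediate. For the reverse direction, we use Markov approximation, as [2] does for a single receiver.

Fix $n\ge m$. Concatenate independent blocks drawn from a distribution attaining $\Delta_n$, and apply a uniformly random shift. The result is stationary. Revealing the shift and the last $m$ symbols of every block decouples the blocks, so
$$
\bar I^{\mathrm B}-\bar I^{\mathrm E}\ge\frac{\Delta_n-4m\log|\mathcal X|}{n}.
$$
It therefore suffices to show that $\bar I^{\mathrm B}-\bar I^{\mathrm E}\le C_\infty$ for every stationary law $P$.

Information rates are affine in the law of the process. After mixing in the i.u.d. law with an arbitrarily small weight, we may assume that every finite word has positive probability. Let $P_\nu$ be the Markov source of order $\nu$ that agrees with $P$ on words of length $\nu+1$. It is ergodic and aperiodic, and the entropy rates satisfy $\bar H(P_\nu)\to\bar H(P)$.

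In the stationary channel model, subadditivity gives
$$
\bar I^{\mathrm B}=\inf_k\frac{h(\mathbf Y_1^k)-h(\mathbf N_1^k)}k,\qquad 
\bar H-\bar I^{\mathrm B}=\inf_k\frac{H(\mathbf X_1^k|\mathbf Y_1^k)}k .
$$
For fixed $k$, both quotients are the same under $P_\nu$ and $P$ once $\nu\ge k+m$. The first formula gives $\limsup_\nu\bar I^{\mathrm B}(P_\nu)\le\bar I^{\mathrm B}(P)$. The second, together with the convergence of $\bar H$, gives $\liminf_\nu\bar I^{\mathrm B}(P_\nu)\ge\bar I^{\mathrm B}(P)$. The same argument applies to Eve. Hence the difference of the two rates under $P_\nu$ converges to their difference under $P$. ∎

## Appendix B: Proof of Lemma 2

We first show that some Fourier coefficients of the input remain spread out when $W$ and the past are known. We then measure these coefficients with a narrow bandpass filter. The first two steps follow the method of [9], [10].

### A. Martingale Approximation

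Let $T$ be the time shift of the i.i.d. sequence formed by the input and all noises. This shift is mixing. Put $\sigma^2=\mathbb EX_0^2$, let $\mathcal F_t$ be generated by $\mathbf X_{-\infty}^t$ and $W$, and let
$$
P_t=\mathbb E[\,\cdot\,|\mathcal F_t]-\mathbb E[\,\cdot\,|\mathcal F_{t-1}].
$$
By stationarity and orthogonality,
$$
\sum_{r\ge0}\mathbb E|P_0X_r|^2=\sum_{r\ge0}\mathbb E|P_{-r}X_0|^2\le\sigma^2 .
$$
Hence $\Phi(\omega)\triangleq\sum_{r\ge0}e^{ir\omega}P_0X_r$ is a square-integrable function of $\omega$ with values in the range of $P_0$. It is not zero, because $\mathsf e(W)>0$ implies $P_0X_0\ne0$.

Since $\Phi(-\omega)=\overline{\Phi(\omega)}$, we can fix an $L^2$-Lebesgue point $\omega_0\in(0,\pi)$ of $\Phi$ with
$$
S\triangleq\mathbb E|\Phi(\omega_0)|^2>0 .
$$
The variables $\xi_t\triangleq\Phi(\omega_0)\circ T^t$ are stationary martingale differences.

Fix an integer $k\ge1$. For a large integer $\ell$ and $1\le j\le k$, define
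$$
u_{j,t}=\ell^{-1/2}e^{i(\omega_0+2\pi j/\ell)t}\,\mathbf 1\{1\le t\le\ell\},\qquad V_j=\sum_tu_{j,t}X_t .
$$
Let $\hat u_j(\omega)=\sum_tu_{j,t}e^{-i\omega t}$. Then $|\hat u_j|^2$ is a Fejér kernel, and
$$
|\hat u_j(\omega)|^2\le\min\{\ell,\ \pi^2/(\ell x^2)\},\tag{7}
$$
where $x$ is the distance modulo $2\pi$ from $\omega$ to $\omega_0+2\pi j/\ell$.

We have $V_j-\mathbb E[V_j|\mathcal F_0]=\sum_{t=1}^\ell P_tV_j$, where
$$
P_tV_j=\Bigl(\sum_{r\ge0}u_{j,t+r}P_0X_r\Bigr)\circ T^t=\Bigl(\frac1{2\pi}\int_{-\pi}^{\pi}\hat u_j(\omega)e^{i\omega t}\Phi(\omega)\,d\omega\Bigr)\circ T^t .
$$
Orthogonality in $t$ and Parseval's identity give
$$
\mathbb E\Bigl|V_j-\mathbb E[V_j|\mathcal F_0]-\sum_tu_{j,t}\xi_t\Bigr|^2\le\frac1{2\pi}\int_{-\pi}^{\pi}|\hat u_j(\omega)|^2\,\mathbb E|\Phi(\omega)-\Phi(\omega_0)|^2\,d\omega.\tag{8}
$$
By (7) and the Lebesgue-point property, the right-hand side tends to zero as $\ell\to\infty$.

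### B. Small-Ball Probability

For $\boldsymbol\theta\in\mathbb C^k$, put $\alpha(x)=\sum_j\bar\theta_je^{2\pi ijx}$, and consider the martingale differences
$$
\zeta_t=\ell^{-1/2}\operatorname{Re}\bigl(\alpha(t/\ell)e^{i\omega_0t}\xi_t\bigr),\qquad1\le t\le\ell .
$$
The sum of their conditional variances is
$$
\frac1{2\ell}\sum_t|\alpha(t/\ell)|^2\,\mathbb E\bigl[|\xi_t|^2\big|\mathcal F_{t-1}\bigr]+\frac1{2\ell}\operatorname{Re}\sum_t\alpha(t/\ell)^2e^{2i\omega_0t}\,\mathbb E\bigl[\xi_t^2\big|\mathcal F_{t-1}\bigr].
$$
Approximate $\alpha$ by step functions and apply the mean ergodic theorem. The first term tends to $S\|\boldsymbol\theta\|^2/2$ in $L^1$. The second tends to zero in $L^1$, because $e^{2i\omega_0}\ne1$ and a mixing shift has no eigenvalue other than $1$. The Lindeberg sums also vanish in $L^1$, since $\alpha$ is bounded and the $\xi_t$ are stationary and square-integrable.

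Pass to a subsequence of $\ell$ along which these limits, and the limit in (8), hold conditionally on $\mathcal F_0$, almost surely, for all $\boldsymbol\theta$ with rational real and imaginary parts. The martingale central limit theorem [18, Cor. 3.1] states that the Lindeberg condition and convergence in probability of the summed conditional variances to a constant imply a centered Gaussian limit with that variance. Thus, almost surely, the conditional law of $\mathbf V-\mathbb E[\mathbf V|\mathcal F_0]$ converges weakly to $\mathcal{CN}(\mathbf 0,S\mathbf I_k)$.

This limit has density at most $(\pi S)^{-k}$, and a ball of radius $r$ in $\mathbb C^k$ has volume $(\pi r^2)^k/k!$. Tightness, the portmanteau theorem, and the reverse Fatou lemma give, along the subsequence,
$$
\limsup_\ell\ \mathbb E\sup_{\mathbf v}\Pr\bigl(\|\mathbf V-\mathbf v\|\le r\,\big|\,\mathcal F_0\bigr)\le\frac{(r^2/S)^k}{k!}\le\Bigl(\frac{er^2}{kS}\Bigr)^k.\tag{9}
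$$

### C. Choice of the Filter

Let $0<\eta<1-\lambda$, $K>6/(\eta S)$, and $J=\lceil K\sigma^2\rceil$. For a filter with real, even frequency response $F$ and output $W'$, estimate $V_j$ by $\hat V_j=K^{-1/2}\sum_tu_{j,t}W'_t$. Since the input is white with mean zero,
$$
\mathbb E|V_j-\hat V_j|^2=\frac1K+\frac{\sigma^2}{2\pi}\int_{-\pi}^{\pi}|\hat u_j|^2\,\bigl|1-F/\sqrt K\bigr|^2\,d\omega .
$$
First take $F=\sqrt K$ on the band
$$
\omega_0-2\pi J/\ell\le|\omega|\le\omega_0+2\pi(k+J)/\ell
$$
and $F=0$ elsewhere. For large $\ell$, the cost of this ideal filter is $\frac{k+2J}\ell\log(1+AK)$. By (7), its mean-square error is at most $1/K+\sigma^2/(2J)\le3/(2K)$.

Both quantities are continuous in $F\in L^2$. A long enough partial Fourier sum of $F$ therefore gives a finitely supported real filter $f\ne0$ with
$$
\mathbb E\|\mathbf V-\hat{\mathbf V}\|^2\le\frac{2k}K,\qquad c_A(f)\le\frac{k+3J}\ell\log(1+AK).\tag{10}
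$$
A delay turns $f$ into a polynomial without changing $c_A$ or $\mathsf e$.

Set $r^2=2k/(\eta K)$. By (10) and Markov's inequality, the event $\|\mathbf V-\hat{\mathbf V}\|\le r$ has probability at least $1-\eta$. Now consider the law that makes $\mathbf V$ and $\hat{\mathbf V}$ independent given $\mathcal F_0$ and keeps their conditional marginals. By (9) and $2e<6$, the same event has probability at most $(6/(\eta KS))^k$ under this law, for a suitable large $\ell$. Data processing for relative entropy gives
$$
I(\mathbf V;\hat{\mathbf V}|\mathcal F_0)\ge(1-\eta)k\log(\eta KS/6)-\log2 .
$$
By the chain rule and stationarity,
$$
\ell\bigl(\mathsf e(W)-\mathsf e(W,W')\bigr)=I(\mathbf X_1^\ell;W'|\mathcal F_0)\ge I(\mathbf V;\hat{\mathbf V}|\mathcal F_0).
$$
Consequently,
$$
\frac{\mathsf e(W)-\mathsf e(W,W')}{c_A(f)}\ge\frac{(1-\eta)k\log(\eta KS/6)-\log2}{(k+3J)\log(1+AK)} .
$$
The right-hand side exceeds $\lambda$ if we first choose $K$ large and then $k$ large. The length $\ell$ is chosen last. ∎

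## Appendix C: Proof of Lemma 5

Write $\rho(s)=\sqrt{2\pi/(s\gamma^2)}$, so that $\rho(2)\ge1$. Choose $L$ with $\log(L+1)\le L\delta$. Let $c_1,\dots,c_{L-1}$ be independent and uniform on $[0,1]$, and define the power series
$$
g(D)=\gamma\exp\bigl(c_1D+\dots+c_{L-1}D^{L-1}\bigr).
$$
For $1\le r<L$, the coefficient $g_r/\gamma$ equals $c_r$ plus a polynomial in $c_1,\dots,c_{r-1}$.

We bound the mean of
$$
\Theta\triangleq\sum_{\mathbf x\in\mathbb Z^L}e^{-\|\mathbf G_L\mathbf x\|^2}.
$$
Consider the vectors whose first nonzero entry is $x_j=k$. The entries of $\mathbf G_L\mathbf x$ before position $j$ vanish, and entry $j$ equals $\gamma k$. For $1\le r\le L-j$,
$$
(\mathbf G_L\mathbf x)_{j+r}=\gamma\,(x_{j+r}+kc_r+\beta_r),
$$
where $\beta_r$ depends only on $c_1,\dots,c_{r-1}$ and $x_j,\dots,x_{j+r-1}$.

Since $k$ is a nonzero integer, $kc_r$ is uniform modulo $1$. Summing over $x_{j+r}$ and averaging over $c_r$, in decreasing order of $r$, therefore produces at each step the factor
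$$
\int_{\mathbb R}e^{-\gamma^2u^2}du=\rho(2).
$$
Moreover, $\sum_{k\ne0}e^{-\gamma^2k^2}\le\rho(2)$. Hence
$$
\mathbb E\,\Theta\le1+\sum_{j=1}^L\rho(2)^{L-j+1}\le(L+1)\rho(2)^L .
$$
Fix coefficients $c_r$ for which $\Theta\le(L+1)\rho(2)^L$.

The lattice $\mathbf G_L\mathbb Z^L$ has covolume $\gamma^L$. Poisson summation gives
$$
\sum_{\mathbf x\in\mathbb Z^L}e^{-s\|\mathbf G_L\mathbf x-\mathbf v\|^2/2}=\rho(s)^L\sum_{\mathbf w\in\mathbf G_L^{-\mathsf T}\mathbb Z^L}e^{-2\pi^2\|\mathbf w\|^2/s}\cos\bigl(2\pi\langle\mathbf w,\mathbf v\rangle\bigr).
$$
For $s\le2$, the sum over $\mathbf w$ is at most its value at $s=2$ and $\mathbf v=\mathbf 0$, which is $\Theta/\rho(2)^L\le L+1$. This proves (5) for $n=L$.

The function $g$ is entire and has no zeros. Replace it by a Taylor polynomial of degree at least $L$ that has no zeros in the closed unit disk. This leaves $\mathbf G_L$ unchanged. When $L$ divides $n$, the matrix $\mathbf G_n$ is block lower triangular with diagonal blocks $\mathbf G_L$. Sum over the blocks of $\mathbf x$ from last to first. At each step, the earlier blocks only shift the center $\mathbf v$, so the bound for $n=L$ applies. This proves (5). ∎
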